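# Approximately Learning DNF Formulas with Large Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number of statistical queries needed to learn DNF formulas under the uniform distribution grows with the tolerance $\tau$. For formulas with $n$ variables and $s$ terms, this number is known to be $n^{\Theta(\log s)}$ when $\tau=\Theta(1/s)$. We show that for any constant error $\varepsilon<1/2$, any constant $\delta>0$ and all $s\le 2^{o(n)}$, it is $(n/\log s)^{\Theta(\tau s\log s)}$ throughout the range $s^{\delta-1}\le\tau\le\varepsilon/16$. The hard formulas are constructed by vector balancing. For decision trees of polynomial size $s$ the number is $n^{\Theta(\log s+\tau s)}$ for all $1/s\le\tau\le\varepsilon/16$. In particular, for both classes and polynomial size, the tolerance $1/s$ is within a logarithmic factor of the largest one at which $n^{O(\log s)}$ queries suffice.

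## 1 Introduction

A learning algorithm in the statistical query model [10] uses two resources, the number of its queries and their precision. Köbler and Lindner [11] (see also [1]) introduce a general dimension that is defined for each tolerance $\tau$ separately. Building on [5], they show that there is a tolerance $\tau=\Theta(1/s)$ at which learning $s$-term DNF formulas over $n$ variables takes $n^{\Theta(\log s)}$ queries, for constant error and under the uniform distribution.

In this paper we ask whether this tolerance is necessary, and how many queries it costs to do with less precision. Although Feldman [8] gives a characterization of statistical query complexity that also captures the tolerance, the lower bounds known for DNF formulas under the uniform distribution say little about this question. Those of [5, 11], as well as the recent one for monotone formulas [9], have the form $N\tau^2$ with $N$ independent of $\tau$. In view of the upper bound at $\tau=\Theta(1/s)$, a bound of this form cannot exceed $n^{O(\log s)}$. Hoeffding's inequality for a random function of $\log s$ variables gives the bound $2^{\Omega(\tau^2s)}$, which is trivial for $\tau\le s^{-1/2}$. We are not aware of any stronger bound.

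We show that the exponent is in fact linear in $\tau$. For any constant $\delta>0$, for $\tau\ge s^{\delta-1}$ up to a constant, and for all $s$ up to $2^{\Omega(n)}$, the number of queries needed is
$$(n/\log s)^{\Theta(\tau s\log s)}.$$
Thus, up to a polynomial, the best strategy is to guess $\Theta(\tau s)$ terms of the target at once. For decision trees of polynomial size we obtain the tight bound $n^{\Theta(\log s+\tau s)}$, so a large tolerance separates the two classes. For example, if $s=n$ and $\tau=n^{-1/2}$, the earlier lower bound is $n^{\Omega(\log n)}$, whereas the true values are $n^{\Theta(\sqrt n\log n)}$ for DNF formulas and $n^{\Theta(\sqrt n)}$ for decision trees. For DNF formulas of polynomial size and $\tau=s^{-1+o(1)}$, we determine the exponent only up to a factor $O(\log s)$.

The upper bounds are elementary. The main work is the lower bound for formulas whose terms must share variables. There we select the terms by the Gram–Schmidt walk [3], so that their Fourier coefficients of low degree cancel, and we show that this cancellation survives taking the disjunction.

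## 2 Approximate Learning with Statistical Queries

Boolean functions map $\{0,1\}^n$ to $\{-1,+1\}$, where $+1$ stands for true. Terms, however, are regarded as functions with values in $\{0,1\}$. We write $DNF_{s,n}$ and $DT_{s,n}$ for the classes of functions given by DNF formulas with at most $s$ terms and by decision trees with at most $s$ leaves. Throughout, $\log$ is the binary logarithm and
$$w=\lfloor\log s\rfloor,\qquad \mu=2^{-w},$$
so that $1/s\le\mu<2/s$.

The inner product $\langle g,h\rangle$ and the norms $\|g\|_1$ and $\|g\|_2$ refer to the uniform distribution on $\{0,1\}^n$. The distance of two boolean functions is $\varrho(f,g)=\Pr[f\ne g]=(1-\langle f,g\rangle)/2$. A *test* is a function $h:\{0,1\}^n\to[-1,1]$. Its Fourier coefficients $\hat h(A)=\langle h,\chi_A\rangle$, where $\chi_A$ is the parity of the variables in $A$, satisfy $\sum_A\hat h(A)^2\le1$ by Parseval's identity.

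We use the model of [11]. A *query* is a function $\psi:\{0,1\}^n\times\{-1,+1\}\to\{0,1\}$, and its *value* at $f$ is $\Pr[\psi(x,f(x))=1]$. A function is *consistent* with an answer if its value differs from the answer by at most $\tau$. The teacher may give any answer consistent with the target. The *version space* consists of the members of the concept class $C$ that are consistent with all answers so far.

The *learning complexity* $\mathrm{LC}(C,\tau,\varepsilon)$ is the least number of adaptive queries that always suffices to bring the whole version space within distance $\varepsilon$ of the target. It is nondecreasing in $\tau$. An *answering scheme* fixes an answer to every query. The *general dimension* $\mathrm{Gdim}(C,\tau,\varepsilon)$ is the least $d$ such that every answering scheme has $d$ answers that leave a version space of diameter at most $\varepsilon$. By [11, Lemma 1],
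$$\mathrm{Gdim}(C,\tau,\varepsilon)\le\mathrm{LC}(C,\tau,\varepsilon).\tag{1}$$
Statistical queries and distance queries simulate each other with at most two queries [11, Proposition 2], so our asymptotic bounds also hold for learning by distances.

We start with the upper bounds. As in Verbeurgt's algorithm [13], wide terms are ignored.

**Lemma 1.** *Let $0<\varepsilon<1/2$ and $0<\tau\le\varepsilon/16$. Put $k=\lceil16\tau s/\varepsilon\rceil$ and $\ell=\lceil\log(4s/\varepsilon)\rceil$, and suppose that $\ell\le n$. Then*
$$\mathrm{LC}(DNF_{s,n},\tau,\varepsilon)\le(2en/\ell)^{k\ell}\quad\text{and}\quad\mathrm{LC}(DT_{s,n},\tau,\varepsilon)\le(n+2)^{2k+4\ell+1}.$$

*Proof.* For $X\subseteq\{0,1\}^n$, let $\psi_X$ be the query for the probability that $x\in X$ and the target is true at $x$. Consider $f,g\in DNF_{s,n}$ with $\varrho(f,g)>\varepsilon$. By symmetry we may assume that the set $Y$ on which $f$ is true and $g$ is false has measure greater than $\varepsilon/2$.

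The terms of $f$ with more than $\ell$ literals cover measure at most $\varepsilon/4$. Divide the other terms into at most $\lceil s/k\rceil\le2s/k\le\varepsilon/(8\tau)$ groups of at most $k$ terms. The set $X$ covered by one of the groups meets $Y$ in measure greater than $2\tau$. Since $f$ is true on $X$, the values of $\psi_X$ at $f$ and $g$ differ by more than $2\tau$, and no answer is consistent with both. It therefore suffices to ask $\psi_X$ for all unions $X$ of $k$ terms with at most $\ell$ literals. There are at most $(2en/\ell)^\ell$ such terms.

If $f$ is a decision tree, we replace its inner nodes at depth $\ell$ by false leaves and form groups of at most $k$ *consecutive* leaves. Let $X$ be the set covered by the true leaves of a group. An inner node above a leaf of the group is either an ancestor of its first or last leaf, or has all its leaves in the group. So $X$ is computed by a tree with at most $k+2\ell$ inner nodes, and encoding such trees in preorder gives the second bound. □

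## 3 General Dimension of Diffuse Classes

All our lower bounds use the answering scheme that treats the label as a fair coin. The criterion below is the standard one, and appears in greater generality in [8]. The task is to find distributions for which it is strong.

**Definition 1.** *A random boolean function $F$ is $(\theta,p)$-diffuse if $\Pr[\,|\langle h,F\rangle|>\theta\,]\le p$ for every test $h$. A class $C$ is $(\theta,p)$-diffuse if there is such an $F$ with values in $C$.*

**Lemma 2.** *If $C$ is $(\theta,p)$-diffuse, where $\theta\le\tau$ and $\theta<1-2\varepsilon$, then $\mathrm{Gdim}(C,\tau,\varepsilon)\ge1/p-1$.*

*Proof.* Write each query as $\psi(x,y)=a(x)+b(x)y$, where $b$ is a test, and answer it by $\langle a,1\rangle$. Consider any $d$ queries with tests $b_1,\dots,b_d$, where $(d+1)p<1$. By the union bound there is an $f\in C$ with $|\langle b_i,f\rangle|\le\theta$ for all $i$. For the same reason there is a $g\in C$ that satisfies these conditions and also $|\langle f,g\rangle|\le\theta$. Both functions are consistent with the $d$ answers, and $\varrho(f,g)\ge(1-\theta)/2>\varepsilon$. □

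The same union bound applies to randomized algorithms with arbitrary hypotheses. If the teacher follows this scheme whenever he may, then an algorithm with $d$ queries outputs an $\varepsilon$-approximation of $F$ with probability at most $(d+1)p$.

For decision trees it suffices to place independent parities on disjoint subcubes.

**Lemma 3.** *Fix $c\ge1$. For all sufficiently large $s\le n^c$ and all $1/s\le\theta\le1$, the class $DT_{s,n}$ is $(\theta,n^{-\Omega(\log s+\theta s)})$-diffuse.*

*Proof.* Let $r$ be an integer with $12c+4\le r\le w$, and put $a=w-r$. For each $y\in\{0,1\}^a$, choose independently a uniform set $A_y$ of $r$ of the last $n-a$ variables. The function $F(y,z)=\chi_{A_y}(z)$ has a tree with $2^w\le s$ leaves.

For a test $h$, the number $\langle h,F\rangle$ is the average of the coefficients $\hat h_y(A_y)$, where $h_y(z)=h(y,z)$. By Parseval's identity, each of them exceeds $\theta/2$ in absolute value with probability at most $4s^2/\binom{n-a}{r}$. If $|\langle h,F\rangle|>\theta$, then at least $m=\lceil\theta2^{a-1}\rceil$ of them do so. For large $s$ we have $\binom{n-a}{r}\ge n^{r/2}$ and $4s^3\le n^{r/4}$. Hence
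$$\Pr[\,|\langle h,F\rangle|>\theta\,]\le\Big(4s^3\Big/\tbinom{n-a}{r}\Big)^m\le n^{-rm/4}.$$
Now take the better of the choices $r=w$ and $r=\lceil12c+4\rceil$. □

When $n$ is much larger than $s$, we can hide a fixed function among the variables. For a set $J$ of variables, let $g_J$ be the function obtained from $g$ by averaging over the variables outside $J$.

**Lemma 4.** *Let $g$ be a boolean function of $m\le n$ variables such that $\|g_J\|_1\le\theta/2$ whenever $|J|\le r$. Let $F$ arise from $g$ by renaming the variables with a uniform injection into $[n]$. Then $F$ is $\big(\theta,(4m^3/(\theta^2n))^{r+1}\big)$-diffuse.*

*Proof.* Given a test $h$, let $\omega_i$ be the sum of $\hat h(A)^2$ over all sets $A\ni i$ of size at most $m$. Call the variable $i$ *heavy* if $\omega_i>\theta^2/(4m)$. Since $\sum_i\omega_i\le m$, at most $4m^2/\theta^2$ variables are heavy.

Let $V$ be the image of the injection and let $J$ be the set of heavy variables in $V$. Then $\Pr[|J|>r]\le(4m^3/(\theta^2n))^{r+1}$. The Fourier coefficients of $F-F_J$ vanish except on subsets of $V$ that meet $V\setminus J$. If $|J|\le r$, the Cauchy–Schwarz inequality therefore gives
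$$|\langle h,F\rangle|\le\|F_J\|_1+\Big(\sum_{i\in V\setminus J}\omega_i\Big)^{1/2}\le\theta.\qquad\square$$

We apply this to the tribes function of Ben-Or and Linial [4].

**Lemma 5.** *If $n\ge s^7$ and $16\le k\le s$, then $DNF_{s,n}$ is $(k/s,\,n^{-(k\log k)/7000})$-diffuse.*

*Proof.* Let $t\le s$ be the least integer with $(1-\mu)^t\le1/2$. Take terms $T_1,\dots,T_t$ of width $w$ on disjoint sets of variables, and put $u=\prod_i(1-T_i)$ and $g=1-2u$. Then $|\langle g,1\rangle|\le\mu$.

Let $J$ be a set of at most $r=\lfloor(k\log k)/1000\rfloor$ variables, $j_i$ of which occur in $T_i$. We have $u_J=\prod_i(1-X_i)$ with $X_i=(T_i)_J$. As functions of a uniform input, the $X_i$ are independent, take values in $[0,1]$, and have mean $\mu$ and variance at most $2^{j_i}\mu^2$.

At most $2r/\log k$ indices satisfy $2^{j_i}\ge\sqrt k$. Replacing such an $X_i$ by $\mu$ changes the product by at most $2\mu$ in $L_1$-norm. Afterwards at most $r$ factors are nonconstant. The variance of a product of independent $[0,1]$-valued variables is at most the sum of their variances, so
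$$\|u_J-\langle u,1\rangle\|_1\le\frac{4r\mu}{\log k}+\mu\sqrt{r\sqrt k}\le\frac{k\mu}{20},$$
where we used $\log k\le2\sqrt k$. Thus $\|g_J\|_1\le\mu+k\mu/10\le k/(2s)$. Lemma 4 now applies with $\theta=k/s$ and $m\le s\log s$, and $4m^3/\theta^2\le s^6\le n^{6/7}$. □

## 4 Balanced Random DNF Formulas

Lemma 4 is of no use when the formula has to involve all variables. Independent random terms are not suitable either when $s$ is much larger than $n$, since their contributions to a coefficient of low degree add up like a random walk. We therefore draw a large pool of random terms and keep a well balanced part of it.

A random vector $Y$ in a Euclidean space is *$\nu$-subgaussian* if $\mathrm E\,e^{\langle z,Y\rangle}\le e^{\nu\|z\|^2/2}$ for all $z$. This implies $\mathrm E\,Y=0$ and $\mathrm E\langle z,Y\rangle^2\le\nu\|z\|^2$. We use the following form of Banaszczyk's theorem [2], due to Bansal, Dadush, Garg and Lovett.

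**Proposition 1** ([3, Theorem 1.3]). *For any vectors $v_1,\dots,v_m$ of Euclidean norm at most $1$ there is a random $\xi\in\{-1,+1\}^m$ such that $\sum_i\xi_iv_i$ is $40$-subgaussian.*

Repeated halving with such signs is known as thinning [7, 6]. We include the short proof of the version that we need.

**Lemma 6.** *Let $v_1,\dots,v_M$ be vectors of norm at most $1$, where $M=2^rt$. There is a random set $I\subseteq[M]$ of size $t$ such that $D=\sum_{i\in I}v_i-\frac tM\sum_{i=1}^Mv_i$ is $160$-subgaussian and $\mathrm E\|D\|^2\le160t$.*

*Proof.* To halve a list of $2m$ vectors, arrange it in pairs $(a_j,b_j)$ and put $c_j=(a_j-b_j)/2$. Apply Proposition 1 to the vectors $(c_j,e_j)/\sqrt2$, where the $e_j$ are the unit vectors of $\mathbb R^m$. Keep $a_j$ if $\xi_j=1$, and $b_j$ otherwise. The sum of the kept vectors is half the old sum plus $\Delta=\sum_j\xi_jc_j$. Both $\Delta$ and $\xi$ are $80$-subgaussian. The latter fact, applied to each coordinate of $\Delta$, gives $\mathrm E\|\Delta\|^2\le80\sum_j\|c_j\|^2\le80m$.

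Halve $r$ times, and let $\Delta_i$ belong to the step that leaves $2^it$ vectors. Then $D=\sum_{i=0}^{r-1}2^{-i}\Delta_i$, and the above bounds hold conditionally on all earlier steps. So $D$ is subgaussian with parameter $80\sum_i4^{-i}\le160$, and $\mathrm E\|D\|^2\le\sum_i4^{-i}\cdot80\cdot2^it\le160t$. □

For the rest of this section we fix $0<\delta<1$, on which all implied constants may depend. Put $d=\lceil10/\delta\rceil$. Choose $0<\gamma<1/2$ whose binary entropy is at most $\delta/10$, and let $\alpha=2^{-20d/\gamma}$. We assume that $s$ is sufficiently large and that $(\log s)/\alpha\le n\le s^7$. The parameters
$$K=\lceil s^{\delta/10}\rceil,\qquad t=\Big\lfloor\frac{\ln2}{K^2\mu}\Big\rfloor,\qquad q=(w/n)^{\gamma w}$$
satisfy
$$tK^2\mu\le1,\qquad K^{-d}\le\mu,\qquad q\le s^{-10d}.\tag{2}$$

A *random term* $T$ consists of a uniform set $V$ of $w$ variables with independent uniform signs. Its Fourier coefficients are $\pm\mu$ on the subsets of $V$ and zero elsewhere. Write $T=L+R$, where $L$ is the part of degree at most $\gamma w$. Since $V$ has at most $K$ subsets of size at most $\gamma w$,
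$$\|L\|_\infty\le K\mu\le1,\qquad\|L\|_2^2\le K\mu^2.\tag{3}$$
The expectation of $L$ is the constant function $\mu$. Given $V$, the signs of distinct coefficients are uncorrelated. Hence every fixed test $g$ satisfies
$$\mathrm E\langle g,R\rangle^2=\mu^2\sum_{|A|>\gamma w}\hat g(A)^2\Pr[A\subseteq V]\le q\mu^2.\tag{4}$$

Choose $M=2^rt$ with $s^2\le M<2s^2$, and draw a *pool* of independent random terms $T_i=L_i+R_i$, $i\in[M]$. Then select $I\subseteq[M]$ by applying Lemma 6 to the vectors $L_i/(\sqrt K\mu)$. We can write
$$\sum_{i\in I}L_i=t\mu+S+D,\qquad\text{where } S=\frac tM\sum_{i=1}^M(L_i-\mu).\tag{5}$$
Conditionally on the pool, $D$ is $160K\mu^2$-subgaussian and $\mathrm E\|D\|_2^2\le160tK\mu^2\le160\mu/K$.

A single $L_i$ may have $L_1$-norm much larger than $\mu$. The second part of the next lemma shows that this excess does not accumulate. Its proof uses Maurey's sampling argument [12].

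**Lemma 7.** *With probability at least $1/2$, both of the following hold.*

1. *$\|S\|_2\le\mu$ and $\|D\|_2^2\le\mu$.*
2. *$\|\sum_{i\in Z}L_i\|_1\le(4|Z|+2K^2)\mu$ for every $Z\subseteq[M]$.*

*Proof.* Since $t\le s/K^2$, we have $\mathrm E\|S\|_2^2\le t^2K\mu^2/M\le\mu^2/K^3$. By Markov's inequality, part 1 fails with probability $o(1)$.

For a sequence $a\in[M]^K$, let $L_a$ be the average of $L_{a_1},\dots,L_{a_K}$, and let $h_a$ be its sign. Given the terms listed in $a$, the events $|\langle h_a,R_i\rangle|>\mu$ for the other indices $i$ are independent, and by (4) each has probability at most $q$. So with probability at least $1-(M^2q)^K=1-o(1)$, fewer than $K$ of them occur for every $a$. In that case, for every $a$, all but at most $2K$ indices satisfy $\langle h_a,L_i\rangle=\langle h_a,T_i-R_i\rangle\le2\mu$. By (3) it follows that, for all $a$ and $Z$,
$$\sum_{i\in Z}\langle h_a,L_i\rangle\le(2|Z|+2K^2)\mu.$$

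Now let $Z\ne\emptyset$ and let $\bar L$ be the average of the $L_i$ with $i\in Z$. For uniform $a\in Z^K$, (3) gives $\mathrm E\|L_a-\bar L\|_2^2\le\mu^2$. Hence some $a$ satisfies $\|L_a-\bar L\|_1\le\mu$, and then
$$\|\bar L\|_1\le\langle h_a,L_a\rangle+\mu\le\langle h_a,\bar L\rangle+2\mu.$$
Multiplying by $|Z|$ proves part 2. □

Let $\mathcal E$ denote the event of Lemma 7. Note that it does not refer to any test.

Next we count the terms whose high degree part is noticed by a given test $h$, possibly with the help of a few other terms. A *witness* for $i\in[M]$ is a formal product $g=g_0\prod_{j\in A}G_j$, where $g_0\in\{1,h\}$, $A\subseteq[M]\setminus\{i\}$, $|A|<d$, and $G_j\in\{T_j,L_j\}$. By (3), every witness is a test. We call $i$ *exposed* if $|\langle g,R_i\rangle|>\mu^{d+1}$ for some witness $g$ for $i$. Let $Z_h$ be the set of exposed indices.

**Lemma 8.** *For every test $h$ and every integer $z\ge0$, $\Pr[|Z_h|\ge z]\le q^{z/(4d)}$.*

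*Proof.* Suppose that $z$ indices are exposed, and fix a successful witness for each. Join two of these indices if one occurs in the witness of the other. This graph has at most $(d-1)z$ edges, so by Turán's theorem it has an independent set of size $y=\lceil z/(2d)\rceil$.

There are at most $2M(2M+1)^{d-1}\le(4s^2)^d$ ways to choose an index together with a witness. Fix $y$ such choices with distinct indices, none of which occurs in any of the $y$ witnesses. Conditionally on the other terms of the pool, the witnesses are fixed tests. They succeed independently, and by (4) each does so with probability at most $q\mu^{-2d}\le qs^{2d}$. By (2), the probability in question is at most $(4^ds^{4d}q)^y\le q^{y/2}$. □

We can now pass from the sum of the selected terms to their disjunction. Let $u=\prod_{i\in I}(1-T_i)$.

**Lemma 9.** *If $\mathcal E$ occurs, then every test $h$ satisfies*
$$|\langle h,u-e^{-t\mu}\rangle|\le(9|Z_h|+5K^2)\mu+|\langle h,D\rangle|.$$

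*Proof.* Put $I'=I\setminus Z_h$ and
$$u'=\prod_{i\in I'}(1-T_i),\quad v=\prod_{i\in I'}(1-L_i),\quad W'=\sum_{i\in I'}L_i,\quad W=\sum_{i\in I}L_i.$$
We compare the functions $u$, $u'$, $v$, $e^{-W'}$, $e^{-W}$ and $e^{-t\mu}$ in this order. Clearly $\|u-u'\|_1\le|Z_h|\mu$.

Let $\sigma_j(T)$ and $\sigma_j(L)$ be the $j$-th elementary symmetric polynomials in the $T_i$ and in the $L_i$, $i\in I'$. For $A\subseteq I'$ of size $j\le d$, the difference $\prod_{i\in A}T_i-\prod_{i\in A}L_i$ telescopes into $j$ products. Each consists of one factor $R_i$ and one factor $T_{i'}$ or $L_{i'}$ for every other $i'\in A$. As no index in $I'$ is exposed, we get for $g_0\in\{1,h\}$ and $j\le d$ that
$$|\langle g_0,\sigma_j(T)-\sigma_j(L)\rangle|\le j\tbinom tj\mu^{d+1}\le\mu.\tag{6}$$
By (2) and (3), $|\sigma_j(L)|\le(tK\mu)^j\le K^{-j}$ for all $j$. Together with the Bonferroni inequalities this gives, pointwise,
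$$\Big|u'-\sum_{j<d}(-1)^j\sigma_j(T)\Big|\le\sigma_d(T),\qquad\Big|v-\sum_{j<d}(-1)^j\sigma_j(L)\Big|\le2K^{-d}\le2\mu.$$
By (6) with $g_0=1$, the mean of $\sigma_d(T)$ is at most $K^{-d}+\mu\le2\mu$. By (6) with $g_0=h$, we conclude that $|\langle h,u'-v\rangle|=O(\mu)$.

Pointwise we have $\sum_{i\in I}|L_i|\le1/K\le1/2$ and $\sum_{i\in I}L_i^2\le tK^2\mu^2\le\mu$. Taking logarithms shows that $|v-e^{-W'}|=O(\mu)$. Further, by part 2 of Lemma 7,
$$\|e^{-W'}-e^{-W}\|_1\le2\|W-W'\|_1\le(8|Z_h|+4K^2)\mu.$$

Finally, (5) gives $|S+D|\le1$ and $e^{-W}=e^{-t\mu}(1-S-D)+O((S+D)^2)$. By part 1 of Lemma 7,
$$|\langle h,e^{-W}-e^{-t\mu}\rangle|\le|\langle h,D\rangle|+O(\mu).$$
For large $s$ the terms $O(\mu)$ sum to at most $K^2\mu$, and the lemma follows. □

The hard formula is the disjunction of $K^2$ independent selections.

**Lemma 10.** *Let $(\log s)/\alpha\le n\le s^7$ and $s^{\delta-1}\le\theta\le1$, where $s$ is sufficiently large. Then $DNF_{s,n}$ is $\big(\theta,(n/\log s)^{-\Omega(\theta s\log s)}\big)$-diffuse.*

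*Proof.* Put $\lambda=\ln(1/q)/(144d)$. Since $n\le s^7$, we have $1\le\lambda=O(\log^2s)$. For every test $h$, Lemma 8 and the subgaussian bound for $D$ give
$$\mathrm E\,e^{18\lambda|Z_h|}\le\sum_{z\ge0}q^{z/(8d)}\le2,\qquad\mathrm E\,e^{2\lambda|\langle h,D\rangle|/\mu}\le2e^{320K\lambda^2}.$$
Using Lemma 9, the Cauchy–Schwarz inequality and $\Pr[\mathcal E]\ge1/2$, we obtain
$$\mathrm E\big[e^{\lambda|\langle h,u-e^{-t\mu}\rangle|/\mu}\,\big|\,\mathcal E\big]\le4e^{5\lambda K^2+160K\lambda^2}\le e^{6\lambda K^2}.\tag{7}$$

Let $B=K^2$, and let $u_1,\dots,u_B$ be independent copies of $u$ conditioned on $\mathcal E$. The function $F=1-2u_1\cdots u_B$ is a disjunction of $Bt\le s$ terms. For a test $h$ we have
$$\langle h,u_1\cdots u_B-e^{-Bt\mu}\rangle=\sum_{b=1}^B\langle h_b,u_b-e^{-t\mu}\rangle,\qquad h_b=e^{-(B-b)t\mu}\,h\,u_1\cdots u_{b-1}.$$
Let $\mu X$ be the absolute value of this sum. Each $h_b$ is a test determined by $u_1,\dots,u_{b-1}$. We may therefore apply (7) successively to $u_B,\dots,u_1$, which gives $\mathrm E\,e^{\lambda X}\le e^{6\lambda K^4}$.

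By the choice of $t$ we have $|1-2e^{-Bt\mu}|\le2B\mu$, and so $|\langle h,F\rangle|\le2\mu(X+B)\le4(X+K^2)/s$. Since $K^4=o(s^\delta)$, Markov's inequality yields
$$\Pr[\,|\langle h,F\rangle|>\theta\,]\le e^{-\lambda(\theta s/4-7K^4)}\le e^{-\lambda\theta s/8}.$$
This is the claimed bound, because $\lambda=\gamma w\ln(n/w)/(144d)$. □

## 5 The Learning Complexity for Large Tolerance

Lemmas 5 and 10 cover complementary ranges of $n$, and together they match the upper bound of Lemma 1.

**Theorem 1.** *Fix $0<\varepsilon<1/2$ and $0<\delta<1$. There is a constant $\alpha>0$ such that for all sufficiently large $s\le2^{\alpha n}$ and all $s^{\delta-1}\le\tau\le\varepsilon/16$, both $\mathrm{Gdim}(DNF_{s,n},\tau,\varepsilon)$ and $\mathrm{LC}(DNF_{s,n},\tau,\varepsilon)$ are*
$$\Big(\frac n{\log s}\Big)^{\Theta(\tau s\log s)}.$$

*Proof.* Take $\alpha$ from Section 4. In Lemma 1 we have $k=O(\tau s)$, $\log s\le\ell\le2\log s\le n$ and $2en/\ell\le(n/\log s)^2$. This gives the upper bound on $\mathrm{LC}$.

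For the lower bound let $\theta=\min\{\tau,1/2-\varepsilon\}$. Then $\theta=\Theta(\tau)$, and $\theta\ge s^{\delta-1}$ for large $s$. If $n\le s^7$, we use Lemma 10. Otherwise we use Lemma 5 with $k=\theta s$, noting that $\log k\ge\delta\log s$. In both cases Lemma 2 gives the lower bound on $\mathrm{Gdim}$, and the theorem follows from (1). □

The linear dependence of the exponent on $\tau$ does not persist up to $s=2^n$. Indeed, if $\varrho(f,g)>\varepsilon$ and $h$ is a uniform boolean function, then $2^n(\varrho(h,f)-\varrho(h,g))$ is a sum of more than $\varepsilon2^n$ independent signs. By the usual lower bound on binomial tails, the query for the distance to $h$ separates $f$ from $g$ with probability $2^{-O(\tau^2s+1)}$. As there are at most $4^s$ pairs, $s\,2^{O(\tau^2s+1)}$ queries suffice in this case.

For polynomial size, our bounds extend all the way down to the tolerance $1/s$.

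**Theorem 2.** *Fix $0<\varepsilon<1/2$ and $c\ge1$. For all sufficiently large $s\le n^c$ and all $1/s\le\tau\le\varepsilon/16$,*
$$\mathrm{LC}(DT_{s,n},\tau,\varepsilon)=n^{\Theta(\log s+\tau s)}$$
*and*
$$n^{\Omega(\log s+\tau s)}\le\mathrm{LC}(DNF_{s,n},\tau,\varepsilon)\le n^{O(\tau s\log s)}.$$
*If $n\ge s^7$, the lower bound for $DNF_{s,n}$ improves to $n^{\Omega(\log s+\tau s\log(\tau s))}$.*

*Proof.* The upper bounds are those of Lemma 1. With $\theta=\min\{\tau,1/2-\varepsilon\}$, the first two lower bounds follow from (1), Lemmas 2 and 3, and the inclusion $DT_{s,n}\subseteq DNF_{s,n}$. For the last one we also use Lemma 5 if $\theta s\ge16$. Otherwise the term $\log s$ dominates. □

By monotonicity in $\tau$, this answers the question whether the tolerance in [11] is necessary.

**Corollary 1.** *Let $0<\varepsilon<1/2$ be constant and $s=n^{\Theta(1)}$. Then $DNF_{s,n}$ can be learned to error $\varepsilon$ with quasipolynomially many statistical queries if and only if $\tau\le(\log s)^{O(1)}/s$. Learning with $n^{O(\log s)}$ queries requires $\tau=O((\log s)/s)$. For $DT_{s,n}$ the latter condition is both necessary and sufficient.*

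It remains open to determine the exponent for DNF formulas up to a constant factor when $\tau s$ is unbounded but $s^{o(1)}$. For $n\ge s^7$, Theorem 2 places it between $\log s+\tau s\log(\tau s)$ and $\tau s\log s$.

## References

[1] J. L. Balcázar, J. Castro, D. Guijarro, J. Köbler, and W. Lindner. A general dimension for query learning. *Journal of Computer and System Sciences*, 73(6):924–940, 2007.

[2] W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*, 12(4):351–360, 1998.

[3] N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. In *Proc. 50th ACM Symposium on Theory of Computing*, 2018. Theorem numbering as in arXiv:1708.01079.

[4] M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *Proc. 26th IEEE Symposium on Foundations of Computer Science*, pages 408–416, 1985.

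[5] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proc. 26th ACM Symposium on Theory of Computing*, pages 253–262, 1994.

[6] A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey. Low-rank thinning. arXiv:2502.12063, 2025.

[7] R. Dwivedi and L. Mackey. Kernel thinning. arXiv:2105.05842, 2021.

[8] V. Feldman. A general characterization of the statistical query complexity. In *Proc. 30th Conference on Learning Theory*, 2017. arXiv:1608.02198.

[9] M.-H. Foroughmand-Araabi and S. Goliaei. Non-evolvability of monotone DNF under the uniform distribution. arXiv:2611.39749, 2026.

[10] M. J. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

[11] J. Köbler and W. Lindner. A general dimension for approximately learning boolean functions. In *Algorithmic Learning Theory (ALT 2002)*, volume 2533 of *Lecture Notes in Artificial Intelligence*. Springer-Verlag, 2002.

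[12] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[13] K. Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. In *Proc. 3rd Workshop on Computational Learning Theory*, pages 314–326, 1990.
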